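# The choice of model for input-output tables: all local rules that pass a circular test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Supply and use tables are turned into symmetric input-output tables by product technology, industry technology or some compromise between them. For nonsingular square supply tables with at least three sectors, this paper determines all transformation rules, linear or not, that conserve total inputs, treat an isolated secondary product locally and boundedly, and give the same result in one step as in two. Every such rule writes the inputs of an industry as a recipe matrix times a vector of drivers, plus a fixed part. It transfers the drivers by industry technology and the recipes by product technology. Among these rules, only industry technology keeps inputs and value added nonnegative, and this conclusion is stable under small violations of the two-step requirement. Exactly two bridge matrices for supply-use impact analysis satisfy the corresponding requirements.

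*MSC:* 91B66, 91B82, 39B52

*Keywords:* Supply and use tables, secondary production, negative coefficients, functional equations, impact analysis.

## 1. Introduction

Suppose that a statistical office converts input data from groups of enterprises to industries, and then from industries to products. Will it obtain the same table as a user who performs the whole conversion at once? And if the office repairs the negative entries produced by product technology, can the repair preserve this agreement? A rule that fails here makes the estimated effect of a demand or wage shock depend on how the compilation was divided into steps.

Rueda-Cantuche (2011) compares the four standard models for constructing symmetric input-output tables (SIOTs). He observes that the manuals give little guidance on the choice of table, and recommends computing impacts directly from supply and use tables. Either route needs an assumption that connects industries with products. One would therefore like to know which assumptions are available, beyond those that happen to have been proposed.

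We answer this question for local rules that pass the test just described. The rules are not assumed to be linear or continuous, nor to treat different inputs or sectors alike. Nevertheless, product technology and industry technology turn out to be the only two ways in which such a rule can transfer anything. They can be combined multiplicatively, which gives a family of nonlinear models, but they cannot be averaged or assigned to different secondary products.

Section 2 sets out the framework, and Section 3 reviews earlier criteria and states ours. Section 4 proves the classification. Section 5 applies it to negative coefficients, mixed models, rectangular tables and impact analysis. The last section concludes.

## 2. The input-output framework

There are $n$ industries and $n$ products, both called *sectors*. Let $V$ be the make matrix, with industries in rows, and let $e$ be the vector of ones. The industry outputs $g=Ve$ and product outputs $q=V^{\mathsf T}e$ are positive. The use matrix $U$ has one column per industry and $k$ rows, which may include primary inputs or satellite variables. With a hat denoting diagonalization, put
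$$Z=U\hat g^{-1},\qquad C=V^{\mathsf T}\hat g^{-1},\qquad D=V\hat q^{-1}.$$
The four standard coefficient matrices (Eurostat, 2008) are shown in Table 1.

**Table 1:** *The standard models.*

| Product-by-product | Industry-by-industry |
|---|---|
| Model A, product technology: $ZC^{-1}$ | Model C, fixed industry sales structure: $C^{-1}Z$ |
| Model B, industry technology: $ZD$ | Model D, fixed product sales structure: $DZ$ |

The *mix matrix* $P=C^{\mathsf T}$ is row-stochastic, and $p_{ji}$ is the share of product $i$ in the output of industry $j$. The *account* of industry $j$ is
$$w_j=(g_j,u_{1j},\dots,u_{kj})^{\mathsf T}.$$
We write the coordinates of an account $x$ as $x^0,\dots,x^k$, so that $x^0$ is output. A *table* is a matrix $w=(w_1,\dots,w_n)$. Model B produces the table $w'=wP$, that is,
$$w'_i=\sum_j p_{ji}w_j, \tag{1}$$
whereas Model A obtains $w'$ by solving
$$\sum_i p_{ji}\,w'_i/q_i=w_j/g_j. \tag{2}$$

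For industry-by-industry tables, let the account of a product list its output and its intermediate and final sales, and take $P=D^{\mathsf T}$. Then (1) is Model D and (2) is Model C. Every result on rules below has this second reading.

We fix a set $\mathcal P$ of nonsingular stochastic $n\times n$ matrices. We assume that it contains $I$, that it is open relative to the stochastic matrices, and that its strictly positive members form a connected set. An example is the set defined by $p_{jj}>1-\delta$ for all $j$, with any $0<\delta\le1/2$. Our requirements may thus be confined to tables with arbitrarily little secondary production.

For each sector $j$, let $W_j\subset\mathbb R^{k+1}$ be any nonempty set of accounts with positive output. A *rule* is a map
$$(W_1\times\dots\times W_n)\times\mathcal P\longrightarrow W_1\times\dots\times W_n,\qquad (w,P)\mapsto w\star P,$$
such that the output row of $w\star P$ is $g^{\mathsf T}P$. In particular, a rule accepts its own results as data. If it can produce negative entries, the sets $W_j$ must allow them.

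## 3. The criteria for choosing a model

### 3.1. Earlier work

Kop Jansen and ten Raa (1990) characterized product technology by material balance and scale invariance, and also by financial balance and price invariance. Their approach was continued by ten Raa and Rueda-Cantuche (2003), and Rueda-Cantuche and ten Raa (2009) reached the analogous conclusion for Model C. These axioms select the two models that can generate negative entries. Responses to this difficulty include mixed technology models (Gigantes, 1970; Armstrong, 1975) and the nonnegative procedure of Almon (2000). See de Mesnard (2011) for a critical discussion.

We keep material balance and replace the invariance axioms by locality and a composition requirement. Composition requirements are familiar elsewhere: examples are the circular test for index numbers (Fisher, 1922), step-by-step bargaining (Kalai, 1977) and composition in taxation (Young, 1988).

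The closest mathematical relative is the work of Parzygnat and Buscemi (2023) on reversing stochastic and quantum channels. Indeed, $D$ is the Bayesian inverse of $C$. Surace, Li and Buscemi (2026) prove a uniqueness theorem for the quantum form of Bayes' rule. Those works concern linear, positive maps on systems of all finite dimensions. Here the dimension is fixed, the maps may be nonlinear and signed, and there is a whole family of solutions.

### 3.2. The requirements

For $a\ne b$, let
$$T_{ab}(\theta)=I+\theta\,e_a(e_b-e_a)^{\mathsf T},$$
where $e_a$ is a unit vector. This mix has a single secondary product: a share $\theta$ of the output of sector $a$ belongs to sector $b$.

**Material balance.** $\sum_i(w\star P)_i=\sum_jw_j$.

**Locality.** In $w\star T_{ab}(\theta)$, the accounts other than $a$ and $b$ are unchanged. For each pair $(a,b)$, the two new accounts depend only on $\theta$, $w_a$ and $w_b$.

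**Boundedness.** For fixed $a,b,w$, the table $w\star T_{ab}(\theta)$ stays bounded as $\theta\downarrow0$.

**Circular test.** Whenever $P,Q,PQ\in\mathcal P$,
$$(w\star P)\star Q=w\star(PQ). \tag{3}$$

We call a rule *coherent* if it meets all four requirements. The circular test does not assume that actual classifications are related by matrix multiplication. It asks for agreement only when the direct mix happens to be $PQ$. For nonnegative tables, boundedness follows from material balance.

## 4. The rules that pass the circular test

### 4.1. The classification

**Theorem 1.** *Let $n\ge3$. A rule is coherent if and only if there are an integer $1\le r\le k+1$ and maps*
$$N_j:W_j\to\mathbb R^{(k+1)\times r},\qquad \varphi_j:W_j\to\mathbb R^r,\qquad \ell_j:W_j\to\mathbb R^{k+1}$$
*such that*
$$x=N_j(x)\varphi_j(x)+\ell_j(x)\qquad(x\in W_j) \tag{4}$$
*and such that every $w'=w\star P$ satisfies*
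$$\varphi_i(w'_i)=\sum_jp_{ji}\varphi_j(w_j),\qquad \sum_ip_{ji}N_i(w'_i)=N_j(w_j),\qquad \ell_i(w'_i)=\ell_i(w_i). \tag{5}$$
*The maps can be chosen so that each $N_j(x)$ has rank $r$ and top row $(1,0,\dots,0)$, each set $\varphi_j(W_j)$ spans $\mathbb R^r$, and the first coordinate of $\varphi_j(x)$ is $x^0$.*

We call $\varphi_j$ the *drivers*, $N_j$ the *recipe* and $\ell_j$ the *fixed part*. The drivers follow (1), the recipes follow (2), and the fixed part is never transferred. Since $P$ is nonsingular, (4) and (5) determine $w'$.

Apart from the fixed part, industry $j$ thus behaves as if it used $p_{ji}N_i(w'_i)\varphi_j(w_j)$ to make product $i$. Products of a forward and a backward solution of this kind go back to Schrödinger (1931). The content of the theorem is that coherence forces such a factorization.

### 4.2. Two lemmas

The first lemma is an interval version of the stability of Cauchy's equation (Hyers, 1941).

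**Lemma 1.** *Let $h:[0,\tau]\to\mathbb R^{k+1}$ be bounded. Suppose that $\|h(s+t)-h(s)-h(t)\|\le\delta$ whenever $s,t\ge0$ and $s+t\le\tau$. Then $\|h(s)-sh(\tau)/\tau\|\le3\delta$ on $[0,\tau]$.*

*Proof.* Put $d(s)=h(s)-sh(\tau)/\tau$ and $m=\sup\|d\|$. For $s\le\tau/2$, doubling gives $\|d(s)\|\le(m+\delta)/2$. For $s>\tau/2$, the equality $d(\tau)=0$ gives
$$\|d(s)\|\le\|d(\tau-s)\|+\delta\le(m+3\delta)/2.$$
Hence $m\le3\delta$. □

**Lemma 2.** *Let $\tau>0$. Call two members of $\mathcal P$ adjacent if one is obtained from the other by right multiplication by some $T_{ab}(\theta)$ with $0\le\theta\le\tau$. Then every $P\in\mathcal P$ is joined to $I$ by a finite chain of adjacent members.*

*Proof.* First let $P$ be strictly positive, and fix an order of the pairs $a\ne b$. The derivative at zero of
$$(\theta_{ab})\longmapsto P\prod_{a\ne b}T_{ab}(\theta_{ab})$$
is an isomorphism onto the matrices with zero row sums. By the inverse function theorem, small parameters of either sign reach every stochastic matrix near $P$, with all partial products in $\mathcal P$. Since $T_{ab}(-t)=T_{ab}(t/(1+t))^{-1}$, consecutive partial products are adjacent. By connectedness, all strictly positive members of $\mathcal P$ are joined to one another.

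For arbitrary $P\in\mathcal P$, including $I$, take all parameters equal to a small positive number. The partial products stay in $\mathcal P$, and the full product is strictly positive. □

### 4.3. Proof of Theorem 1

*Sufficiency.* Suppose that (4) and (5) hold, and mark new values with primes. Then
$$\sum_iN'_i\varphi'_i=\sum_{i,j}p_{ji}N'_i\varphi_j=\sum_jN_j\varphi_j,$$
which gives material balance. Under $T_{ab}(\theta)$, the vector $\theta N_b(w_b)\varphi_a(w_a)$ passes from $a$ to $b$ and nothing else changes. This gives locality and boundedness. Finally, applying (5) with $P$ and then $Q$ is the same as applying it with $PQ$, so (4) gives (3).

*Necessity.* Let the rule be coherent. Throughout, $a,b,c$ are distinct sectors, with accounts $x,y,z$ respectively. By locality and material balance, $T_{ab}(\theta)$ replaces $x,y$ by
$$x-f_{ab}(\theta;x,y),\qquad y+f_{ab}(\theta;x,y)$$
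for some function $f_{ab}$.

**Step 1. Four functional equations.** Choose $0<\theta_0\le1/4$ so that every product of at most three matrices $T$ with parameters in $[0,2\theta_0]$ lies in $\mathcal P$. Direct multiplication gives
$$\begin{aligned}
T_{ab}(\theta)T_{cb}(\eta)&=T_{cb}(\eta)T_{ab}(\theta),\\
T_{ab}(\theta)T_{ac}\big(\tfrac{\eta}{1-\theta}\big)&=T_{ac}(\eta)T_{ab}\big(\tfrac{\theta}{1-\eta}\big),\\
T_{ab}(\theta)T_{bc}(\eta)&=T_{bc}(\eta)T_{ac}(\theta\eta)T_{ab}\big(\tfrac{\theta(1-\eta)}{1-\theta\eta}\big).
\end{aligned} \tag{6}$$
Let $0\le\theta,\eta\le\theta_0$. By the circular test, performing the transfers on either side of an identity gives the same table. Comparing account $a$ in the first identity and account $b$ in the second, we obtain
$$f_{ab}\big(\theta;x,\,y+f_{cb}(\eta;z,y)\big)=f_{ab}(\theta;x,y), \tag{7}$$
$$f_{ab}\big(\tfrac{\theta}{1-\eta};\,x-f_{ac}(\eta;x,z),\,y\big)=f_{ab}(\theta;x,y). \tag{8}$$

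On the right of the third identity, the first transfer moves $f_{bc}(\eta;y,z)$. By (7), the second moves $f_{ac}(\theta\eta;x,z)$. By (8), the last moves $f_{ab}(\theta(1-\eta);x,y-f_{bc}(\eta;y,z))$. Comparing accounts $c$ and $a$ therefore gives
$$f_{bc}\big(\eta;\,y+f_{ab}(\theta;x,y),\,z\big)=f_{bc}(\eta;y,z)+f_{ac}(\theta\eta;x,z), \tag{9}$$
$$f_{ab}(\theta;x,y)=f_{ac}(\theta\eta;x,z)+f_{ab}\big(\theta(1-\eta);x,\,y-f_{bc}(\eta;y,z)\big). \tag{10}$$

**Step 2. Transfers are proportional to their size.** Put $\theta_1=\theta_0^2/2$ and let $0\le s,t\le\theta_1$. Write $t=\theta\eta$ with $\eta=\theta_0$, and put
$$x'=x-f_{ac}(s;x,z),\qquad z'=z+f_{ac}(s;x,z).$$
The first two identities in (6) give
$$T_{ac}(s)T_{ab}\big(\tfrac{\theta}{1-s}\big)T_{bc}(\eta)=T_{ab}(\theta)T_{bc}(\eta)T_{ac}\big(\tfrac{s}{1-\theta}\big).$$
By (9) and (7), the total gain of sector $c$ on the left is
$$f_{ac}(s;x,z)+f_{bc}(\eta;y,z)+f_{ac}\big(\tfrac{t}{1-s};x',z'\big).$$
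On the right, (9) shows that its gain from the second transfer is $f_{bc}(\eta;y,z)+f_{ac}(t;x,z)$. By (7) and (8), its gain from the third is $f_{ac}(s;x,z)$. Hence
$$f_{ac}\big(\tfrac{t}{1-s};x',z'\big)=f_{ac}(t;x,z). \tag{11}$$
Since $T_{ac}(s)T_{ac}(t/(1-s))=T_{ac}(s+t)$, it follows that
$$f_{ac}(s+t;x,z)=f_{ac}(s;x,z)+f_{ac}(t;x,z). \tag{12}$$

An additive function that is bounded near zero is bounded on $[0,\theta_1]$. Lemma 1, with $\delta=0$, now gives
$$f_{ac}(\theta;x,z)=\theta F_{ac}(x,z)\qquad(0\le\theta\le\theta_1)$$
for some function $F_{ac}$, and likewise for every pair of sectors. Put $\theta_2=\theta_1/2$. For $0<\theta\le\theta_2$, equations (7)–(10) become
$$F_{ab}\big(x,\,y+\theta F_{cb}(z,y)\big)=F_{ab}(x,y), \tag{13}$$
$$F_{ab}\big(x-\theta F_{ac}(x,z),\,y\big)=(1-\theta)F_{ab}(x,y), \tag{14}$$
$$F_{bc}\big(y+\theta F_{ab}(x,y),\,z\big)=F_{bc}(y,z)+\theta F_{ac}(x,z), \tag{15}$$
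$$(1-\theta)F_{ab}\big(x,\,y-\theta F_{bc}(y,z)\big)=F_{ab}(x,y)-\theta F_{ac}(x,z). \tag{16}$$

**Step 3. Construction of the drivers.** By (13), $F_{ab}(x,y)$ is unchanged when $y$ receives a small transfer from a sector other than $a$. The same holds for a transfer from any account of sector $a$. Indeed, (15) with $b,c$ interchanged gives
$$\theta F_{ab}(x,y)=F_{cb}\big(z+\theta F_{ac}(x,z),\,y\big)-F_{cb}(z,y),$$
and (13) applies to both terms on the right.

Take finitely many sectors $a_m\ne b$, accounts $x_m\in W_{a_m}$ and numbers $t_m\ge0$. Splitting each $t_m$ into small pieces, and using this invariance at each piece, shows that
$$y^*=y+\sum_mt_mF_{a_mb}(x_m,y)$$
belongs to $W_b$. If no $a_m$ equals $c$, repeated use of (15) gives
$$F_{bc}(y^*,z)=F_{bc}(y,z)+\sum_mt_mF_{a_mc}(x_m,z). \tag{17}$$

For $x\in W_a$, define $\varphi_a(x)$ to be the function
$$(b,y)\longmapsto F_{ab}(x,y)\qquad(b\ne a,\ y\in W_b),$$
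and let $E_a$ be the real span of these functions.

We claim that evaluation at any one point $(b,y)$ is injective on $E_a$. Suppose that $v=\sum_mt_m\varphi_a(x_m)$, with real coefficients, vanishes there. The terms with positive coefficients, and the remaining terms with their signs reversed, produce the same $y^*$. By (17), $v$ vanishes at every $(c,z)$ with $c\ne a,b$. Repeating the argument from one such $(c,z)$ shows that $v$ also vanishes at every $(b,\tilde y)$. Thus $v=0$, and in particular $\dim E_a\le k+1$.

**Step 4. All sectors have the same driver space.** By (15), the functions $\varphi_a(x)\in E_a$ and
$$\theta^{-1}\big[\varphi_b(y+\theta F_{ab}(x,y))-\varphi_b(y)\big]\in E_b$$
agree at every $(c,z)$ with $c\ne a,b$. Hence each $v\in E_a$ agrees at all these points with some element $\iota_{ab}v\in E_b$. By Step 3 this element is unique. So $\iota_{ab}$ is a linear isomorphism with inverse $\iota_{ba}$. Iterating over small transfers gives, for arbitrary $a_m\ne b$,
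$$\varphi_b(y^*)=\varphi_b(y)+\sum_mt_m\,\iota_{a_mb}\varphi_{a_m}(x_m). \tag{18}$$

Separating positive and negative coefficients in (18) shows that every real relation $\sum_mt_mF_{a_mb}(x_m,y)=0$ implies
$$\sum_mt_m\,\iota_{a_mb}\varphi_{a_m}(x_m)=0.$$
For $v\in E_a$, the elements $v$ and $\iota_{ac}v$ have the same value at $(b,y)$, which is a relation of this kind. Therefore
$$\iota_{ab}=\iota_{cb}\,\iota_{ac}.$$

We may consequently identify all the $E_a$ with one space $E$, of dimension $r\le k+1$. Evaluation at $(b,y)$ defines an injective linear map $N_b(y):E\to\mathbb R^{k+1}$, whichever $E_a$ with $a\neq b$ is used. We have
$$F_{ab}(x,y)=N_b(y)\varphi_a(x), \tag{19}$$
and every set $\varphi_a(W_a)$ spans $E$.

The output coordinate of (19) is $x^0$. Given $b,b'$, choose $a$ different from both. The top rows of $N_b(y)$ and $N_{b'}(\tilde y)$ agree on $\varphi_a(W_a)$, so they are the same nonzero functional. We choose coordinates on $E$ in which it is the first coordinate. This gives all the stated normalizations.

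**Step 5. The transformation law.** Define $\ell_j$ by (4). Let $T_{ab}(\theta)$, with $0<\theta\le\theta_2$, send $x,y$ to $\tilde x,\tilde y$. Equations (13) and (18) give
$$N_b(\tilde y)=N_b(y),\qquad \varphi_b(\tilde y)=\varphi_b(y)+\theta\varphi_a(x). \tag{20}$$
After relabelling the sectors, (14) with injectivity and (16) with spanning give
$$\varphi_a(\tilde x)=(1-\theta)\varphi_a(x),\qquad (1-\theta)N_a(\tilde x)=N_a(x)-\theta N_b(y). \tag{21}$$
Thus $N_b\varphi_b$ gains, and $N_a\varphi_a$ loses, exactly the transferred vector $\theta N_b(y)\varphi_a(x)$. Both fixed parts are unchanged. This proves (5) for these small transfers.

Call $P$ *good* if (5) holds for $P$ and every $w$. The identity is good, since $f_{ab}(0;x,y)=0$. For each $P$, equations (5) define an invertible linear transformation of the list of triples $(N_j,\varphi_j,\ell_j)$, and these transformations compose according to matrix multiplication. If $Q$ is good and $P,PQ\in\mathcal P$, the circular test therefore shows that $P$ is good exactly when $PQ$ is good. By Lemma 2, every member of $\mathcal P$ is good. □

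### 4.4. The rules that respect a common technology

Suppose that all $W_j$ equal one set $W$ that is closed under multiplication by positive numbers. Call a rule *unanimous* if, whenever all accounts are multiples of one vector, the new accounts are also multiples of that vector. The classification then becomes a parametrization.

**Theorem 2.** *Let $n\ge3$. The coherent unanimous rules on $W$ are exactly those obtained as follows. Take an affine space $\mathcal N$ of $(k+1)\times r$ matrices with rank $r$ and top row $(1,0,\dots,0)$. Take a convex cone $\mathcal K$ that spans $\mathbb R^r$ and whose members have positive first coordinate. Require that*
$$\mathcal N\times\mathcal K\to W,\qquad(N,\varphi)\mapsto N\varphi,$$
*be a bijection. Write each account as $w_j=N_j\varphi_j$ and put*
$$(w\star P)_i=\Big(\sum_j(P^{-1})_{ij}N_j\Big)\Big(\sum_jp_{ji}\varphi_j\Big). \tag{22}$$

*Proof.* The first factor in (22) lies in $\mathcal N$ because $P^{-1}e=e$. The second lies in $\mathcal K$ because $P$ is nonnegative and has no zero column. So (22) defines a rule, which is coherent by Theorem 1. Proportional accounts have equal recipes and proportional drivers, so it is unanimous.

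Conversely, take the maps constructed in the proof of Theorem 1. Unanimity and (19) give
$$N_b(x)\varphi_a(\lambda x)=\lambda x\qquad(a\ne b,\ \lambda>0).$$
Since $n\ge3$ and $N_b(x)$ is injective, all $\varphi_a$ equal one map $\varphi$, and $\varphi(\lambda x)=\lambda\varphi(x)$. It also follows that every $\ell_b$ is zero. Taking $y=x$ in (20) and iterating shows that $N_b$ is constant on rays. Taking $y=x$ in (21) then gives $N_a=N_b$. Write $N(\cdot)$ for this common map, and put $\mathcal N=N(W)$ and $\mathcal K=\varphi(W)$. By homogeneity and (20), $\mathcal K$ is a convex cone.

Fix $x\in W$, put $M=N(x)$, and let $M'\in\mathcal N$. By (21) and rescaling, some account has drivers $\varphi(x)$ and recipe $M'+(M-M')/(1-\theta)$. Iteration gives, with the same drivers, every recipe $M'+t(M-M')$ with $t\ge1$. In particular $2M-M'\in\mathcal N$. Repeating the argument with $2M-M'$ in place of $M'$ covers the rest of the line through $M$ and $M'$.

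Hence $\mathcal N$ is affine, and every pair in $\mathcal N\times\mathcal K$ belongs to some account. The map $x\mapsto(N(x),\varphi(x))$ is therefore the inverse of multiplication, and (5) gives (22). □

Model A is the case $r=1$, and Model B is the case in which $\mathcal N$ is a point. For a nonlinear example, let accounts list output, a positive amount of labour, and energy, and take
$$\varphi(x)=\begin{pmatrix}x^0\\x^1\end{pmatrix},\qquad N(x)=\begin{pmatrix}1&0\\0&1\\0&x^2/x^1\end{pmatrix}.$$
Here labour per unit of output is a property of the industry, while energy per unit of labour is a property of the product.

## 5. The consequences for compilation and impact analysis

Throughout this section, $n\ge3$.

### 5.1. The problem of negatives

A coherent rule can avoid negatives in an input only by making no use of product technology for that input.

**Corollary 1.** *Suppose that a rule is coherent and that input $h$ is nonnegative on every $W_j$. Then, in the normalized representation of Theorem 1, row $h$ of $N_j(x)$ is independent of $j$ and $x$. Hence that input, apart from its fixed part, follows Model B. If the rule is unanimous, the whole input follows Model B.*

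*Proof.* Apply $T_{ab}(\theta_2)$ a total of $m$ times, and put $\lambda=(1-\theta_2)^m$. By (20) and (21), sector $a$ has drivers $\lambda\varphi_a(x)$ and recipe
$$M_\lambda=N_b(y)+\lambda^{-1}\big(N_a(x)-N_b(y)\big).$$
Its account stays bounded as $m\to\infty$. Applying $T_{ca}(\theta_2)$ next adds $\theta_2M_\lambda\varphi_c(z)$ to this account. Nonnegativity forces coordinate $h$ of $(N_a(x)-N_b(y))\varphi_c(z)$ to be nonnegative. Interchanging $a$ and $b$ shows that it is zero. Since the vectors $\varphi_c(z)$ span $\mathbb R^r$, the rows agree. The other statements follow from (5) and Theorem 2. □

Consider a balanced local procedure, defined on all nonnegative tables, that returns the Model A table when it is nonnegative and some other nonnegative table otherwise. This is the aim of procedures such as that of Almon (2000). It is bounded and unanimous, and it differs from Model B. By Corollary 1, it must fail the circular test.

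When value added is also nonnegative, unanimity is unnecessary and approximate circularity suffices. Let
$$W_+=\Big\{x:\ x^0>0,\ \ x^h\ge0\ (1\le h\le k),\ \ \sum_{h\ge1}x^h\le x^0\Big\}.$$
Write $\|\cdot\|$ for the sum of the absolute values of all entries, and $G(w)$ for total output.

**Theorem 3.** *Let all $W_j=W_+$, and let a rule satisfy material balance and locality. Suppose that, for some $0<\varepsilon\le1/2$,*
$$\|(w\star P)\star Q-w\star(PQ)\|\le\varepsilon G(w)$$
*for all $w$ whenever $P,Q,PQ\in\mathcal P$. Then, for all $w$ and $P\in\mathcal P$,*
$$\|w\star P-wP\|\le K\,\varepsilon\log(1/\varepsilon)\,G(w),$$
*where $K$ depends only on $n$, $\mathcal P$ and $P$. In particular, Model B is the only coherent rule on $W_+$.*

*Proof.* Constants in $O(\cdot)$ depend only on $n$ and $\mathcal P$. Fix accounts $x,z$ of sectors $a,c$, and put $\gamma=x^0+z^0$. By locality, we may give every other sector an account with output $\gamma$.

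Two successive transfers differ from the direct transformation by at most $\varepsilon G$. Three differ by at most $2\varepsilon G$, as is seen by combining the last two first. Thus (7)–(9) hold with error $O(\varepsilon\gamma)$ for all accounts with outputs $O(\gamma)$. The derivation of (11) and (12) only adds a bounded number of such comparisons, and never substitutes one inside an argument of $f$. So (11) and (12) also hold with error $O(\varepsilon\gamma)$.

Put $F(x,z)=f_{ac}(\theta_1;x,z)/\theta_1$. Transfers are bounded because $\|x\|\le2x^0$ on $W_+$. Lemma 1 gives
$$f_{ac}(\theta;x,z)=\theta F(x,z)+O(\varepsilon\gamma)\qquad(0\le\theta\le\theta_1). \tag{23}$$
Let $x_m,z_m$ be the accounts after $m$ applications of $T_{ac}(\theta_1)$. Their outputs still sum to $\gamma$. Applying (11) with $s=\theta_1$ and $t=\theta_1(1-\theta_1)$, and then (23), gives
$$F(x_{m+1},z_{m+1})=(1-\theta_1)F(x_m,z_m)+O(\varepsilon\gamma).$$
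Since $x_{m+1}=x_m-\theta_1F(x_m,z_m)$, the vector $x_m-F(x_m,z_m)$ changes by $O(\varepsilon\gamma)$ at each step. Its norm is $O((1-\theta_1)^m\gamma)$, because $\|x_m\|\le2(1-\theta_1)^m\gamma$ and $F(x_m,z_m)=(x_m-x_{m+1})/\theta_1$. Taking $m=\lceil\log(1/\varepsilon)/\theta_1\rceil$ yields
$$\|x-F(x,z)\|=O\big(\varepsilon\log(1/\varepsilon)\,\gamma\big). \tag{24}$$

Let $\Delta(P)=\sup_w\|w\star P-wP\|/G(w)$. By (23) and (24), $\Delta(Q)=O(\varepsilon\log(1/\varepsilon))$ for every single transfer $Q$ of size at most $\theta_1$, including $Q=I$. For such $Q$, with $P,PQ\in\mathcal P$,
$$\begin{aligned}
w\star(PQ)-wPQ={}&\big[w\star(PQ)-(w\star P)\star Q\big]\\
&+\big[(w\star P)\star Q-(w\star P)Q\big]+\big[w\star P-wP\big]Q.
\end{aligned}$$
Right multiplication by $Q$ has norm at most 1, and by $Q^{-1}$ at most 2. Therefore
$$\Delta(PQ)\le\Delta(P)+\Delta(Q)+\varepsilon,\qquad \Delta(P)\le2\big(\Delta(PQ)+\Delta(Q)+\varepsilon\big).$$
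Apply these inequalities along a chain from Lemma 2, which does not depend on the rule. This proves the bound. For a coherent rule, let $\varepsilon\downarrow0$. □

### 5.2. Mixed models

By (19), the vectors $F_{ab}(x,y)$, with $x$ varying, span a space of the same dimension $r$ for all $a,b,y$. This dimension is one under Model A. Under Model B it is at least two, provided that the donor can have two different input structures. With that proviso, no coherent rule applies Model A to some secondary products and Model B to others. Averages of the two models are excluded by the next result.

**Corollary 2.** *Suppose that a coherent unanimous rule on $W$ works input by input: each new input row depends only on $P$, the outputs and the same old row. Then each input follows either Model A or Model B. If, in addition, all accounts in $W$ satisfy $\sum_{h\ge1}x^h=x^0$ and $W$ contains all positive accounts of this kind, then all inputs follow the same model.*

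*Proof.* Keeping only output and one input gives a coherent unanimous rule with $k=1$. If $r=1$, it is Model A. If $r=2$, the matrices in $\mathcal N$ are invertible and $\mathcal K$ has an interior point $\varphi$. Unless $\mathcal N$ is a point, it contains distinct $M,M'$ so close that $M'^{-1}M\varphi\in\mathcal K$. Then $M\varphi$ has two factorizations, which is impossible. So the rule is Model B.

For the last statement, let $H$ be the set of inputs following Model A. Inputs must still add up to output after a transfer from $x$ to $y$. Hence
$$\sum_{h\in H}\big(y^h/y^0-x^h/x^0\big)=0$$
for all $x,y\in W$. This forces $H$ to be empty or to contain every input. □

### 5.3. Rectangular tables

Let $J$ be the $n\times(n-1)$ mix matrix that merges sectors $a$ and $b$ and keeps the others separate.

**Corollary 3.** *Suppose that a coherent unanimous rule extends to the mixes $PJ$, with $P\in\mathcal P$, so that $w\star(PJ)=(w\star P)\star J$. Suppose also that $\star J$ leaves the unmerged accounts unchanged. Then the original rule is Model B.*

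*Proof.* We have $T_{ca}(\theta)J=T_{cb}(\theta)J$. Comparing account $c$ gives $N(x)\varphi(z)=N(y)\varphi(z)$ for all $x,y,z$. Thus $\mathcal N$ is a point. □

In particular, no extension of product technology to rectangular tables has both properties, whether it uses regression or any other method.

### 5.4. The quantity and price models

A supply-use quantity model with *bridge matrix* $X$ is
$$\delta g=X\,\delta q,\qquad \delta q=Z\,\delta g+\delta f,$$
where $f$ is final demand and $Z$ now contains the $n$ product inputs. Whenever the inverse exists, its industry-by-product impact matrix is
$$L=X(I-ZX)^{-1}=(I-XZ)^{-1}X.$$
In the dual price model, a change $\delta v$ in unit primary costs by industry changes product prices by $\delta v^{\mathsf T}L$. These formulas are standard (Miller and Blair, 2009; Lenzen and Rueda-Cantuche, 2012). They show that either type of SIOT gives the same answer once $X$ has been chosen. Our classification determines the possible choices.

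**Corollary 4.** *Let $X(g,P)$ be defined for all $g>0$ and $P\in\mathcal P$, and write $q=P^{\mathsf T}g$. Suppose that:*

*(i) $Xq=g$ and $e^{\mathsf T}X=e^{\mathsf T}$;*

*(ii) $X(g,T_{ab}(\theta))$ agrees with $I$ outside the block indexed by $\{a,b\}$, and this block depends only on $\theta,g_a,g_b$ and stays bounded as $\theta\downarrow0$;*

*(iii) $X(g,PQ)=X(g,P)X(q,Q)$ whenever $P,Q,PQ\in\mathcal P$.*

*Then either $X=C^{-1}$ throughout or $X=D$ throughout. The corresponding impact matrices are*
$$\hat g\,(V^{\mathsf T}-U)^{-1}\qquad\text{and}\qquad D(I-ZD)^{-1}.$$

*Proof.* Take $k=1$ and $W=\{x:x^0>0\}$, and transform an input row $u$ into $u\hat g^{-1}X\hat q$. Condition (i) gives material balance and unanimity, (ii) gives locality and boundedness, and (iii) gives the circular test. By Corollary 2, this rule is Model A or Model B. Since $u$ is arbitrary, $X=C^{-1}$ or $X=D$. □

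Both matrices do satisfy (i)–(iii), as one checks from $C^{-1}=(P^{\mathsf T})^{-1}$ and $D=\hat gP\hat q^{-1}$.

## 6. Conclusions and recommendations

For at least three sectors, material balance, locality, boundedness and the circular test force a rule to transfer drivers by industry technology and recipes by product technology. Table 2 collects the consequences.

**Table 2:** *Coherent rules under further requirements. For industry-by-industry tables, read C for A and D for B.*

| Further requirement | Remaining rules |
|---|---|
| None | Recipes, drivers and fixed parts, as in (4) and (5) |
| Unanimity | The models (22) |
| Unanimity and input-by-input treatment | A or B for each input |
| Unanimity and nonnegative inputs | B |
| Nonnegative inputs and value added (domain $W_+$) | B |
| Unanimity and compatibility with a merger | B |

The restriction $n\ge3$ is needed. With two sectors and one input of arbitrary sign, one may preserve both the total input and the difference between the two input coefficients. This rule is coherent and unanimous, but it is neither Model A nor Model B.

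Locality is needed too. On $W_+$, let $\bar z$ be the economy-wide vector of input coefficients, and let $\alpha_i$ be the Model A coefficient vectors. Replace every $\alpha_i$ by $\bar z+\lambda(\alpha_i-\bar z)$, using the largest common $\lambda\in[0,1]$ that keeps all accounts in $W_+$. This rule is balanced, and it equals Model A whenever Model A is feasible. A value of $\lambda$ that is feasible for $PQ$ is also feasible for $P$, because the coefficients for $P$ are convex combinations of those for $PQ$. The total shrinkage is therefore the same in one step as in two, so the rule passes the circular test. However, it alters industries that have no connection with secondary production.

The circular test is a requirement proposed here, and it does not establish which technology is empirically correct. It does identify the compiler's options. An office that wants locality, circularity and nonnegative accounts must use Model B, or Model D for industry-by-industry tables. An office that repairs product technology locally should expect its results to depend on the sequence of conversions, and should publish that sequence with its tables.
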